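\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Xx}{\mathcal X}
\newcommand{\Rr}{\mathcal R}
\newcommand{\Tt}{\mathcal T}
\newcommand{\Uu}{\mathcal U}
\newcommand{\pb}{\mathbf p}
\newcommand{\xb}{\mathbf x}
\newcommand{\zb}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\newcommand{\post}{\mu_{\Theta|\Xx}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\pr}{pr}

\title{Flat measures and a Bayes formula uniform in the sample size}
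\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jost, L\^e and Tran expressed the posterior distribution of an undominated
Bayesian model on a Riemannian manifold as the limit, for $r\to0$, of the prior
conditioned on balls of radius $r$ around a fixed number $k$ of observations.
We make this formula uniform in $k$, for metrics of bounded geometry. First we
show that, after averaging over the centres of the balls, it converges almost
surely and uniformly in $k$ for every model. Then we consider the original
formula, for sampling distributions whose non-atomic parts are dominated by a
measure $\lambda$. It converges uniformly in $k$, in probability, for all such
models if and only if the blow-ups of $\lambda$ approach flat measures in
$\lambda$-measure. For rectifiable $\lambda$ the convergence is almost sure.
No smoothness, entropy or Kullback--Leibler condition is imposed.
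\end{abstract}

\section{Introduction}

Measurements have finite precision, so a statistician knows only that the sample
lies in a product of small balls. Conditioning on this event needs no likelihood
function. It is therefore a natural way to compute posterior distributions in
nonparametric models, where there is often no dominating measure. We begin with
what is known about this procedure.

Let $(M,g)$ be a connected complete Riemannian manifold of dimension $n\ge1$ and
let $\Xx\subset M$. As in \cite{JLT}, a \emph{Bayesian statistical model}
$(\Theta,\mu_\Theta,\pb,\Xx)$ consists of a prior $\mu_\Theta$ on $\Theta$ and a
measurable map $\pb:\theta\mapsto p_\theta$ into the space $\Pp(\Xx)$ of
probability measures. We take $\Theta$ to be a Souslin space, so that posterior
distributions $\post(\cdot|\xb)$ exist \cite[\S10.4]{Bog}, and we regard each
$p_\theta$ as a Borel measure on $M$. For $\xb=(x_1,\dots,x_k)$ and a Borel set
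$B\subset\Theta$ put
\begin{equation}\label{eq:Q}
Q_r(B|\xb):=\frac{\int_B\prod_{i=1}^kp_\theta(D_r(x_i))\,d\mu_\Theta}
{\int_\Theta\prod_{i=1}^kp_\theta(D_r(x_i))\,d\mu_\Theta},
\end{equation}
where $D_r(x)$ is the open ball. The denominator is positive on the support of
the marginal $m_k:=\int p_\theta^k\,d\mu_\Theta$.

The description of conditional probabilities as limits of such quotients rests on
the differentiation theory of Besicovitch and Federer \cite[2.8, 2.9]{Fed}; see
Pfanzagl \cite{Pf} and Simmons \cite{Sim}. The main theorem of Jost, L\^e and Tran
\cite[Theorem 1]{JLT} is the formula
\begin{equation}\label{eq:JLT}
\post(B|\xb)=\lim_{r\to0}Q_r(B|\xb).
\end{equation}
Later L\^e \cite{Le} proved that sequential and batch updating agree without any
domination. In these works $k$ is fixed. They leave open whether one precision $r$
can serve for all sample sizes, and posterior consistency is explicitly postponed
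in \cite{JLT}.

Large samples have been studied in approximate Bayesian computation. The closest
results we know are those of Dean, Singh, Jasra and Peters \cite{DSJP} and of Dean
and Singh \cite{DS}. They treat hidden Markov models with a compact finite
dimensional parameter set and densities smooth in the parameter. For fixed $r$ and
$k\to\infty$ they show that inference based on \eqref{eq:Q} settles at a biased
parameter, and that the bias vanishes as $r\to0$.

Our purpose is to prove \eqref{eq:JLT} uniformly in $k$ for nonparametric and
undominated models, and to identify the obstruction to such uniformity.

\begin{remark}
1) We read \eqref{eq:JLT} as holding, for each $k$ and $B$, at $m_k$-almost every
$\xb$. In \cite{JLT} it is stated for all $B$ on $(\Xx\setminus S)^k$, with a single
null set $S$. That form is too strong. Take $\Theta=\Xx=[0,1]$, the uniform prior
and $p_\theta=\delta_\theta$. If $x_1\ne x_2$, then \eqref{eq:Q} is $0/0$ for small
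$r$. Moreover $Q_r(\{x\}|x)=0$, although the posterior is $\delta_x$ for almost
every $x$. Corollary \ref{cor:weak} gives a statement with a single null set.

2) From now on $g$ has \emph{bounded geometry}, meaning bounded sectional curvature
and positive injectivity radius. This includes Euclidean spaces, compact manifolds
and homogeneous spaces. It excludes no model, since every Riemannian metric is
conformal to one of bounded geometry \cite{MN}.
\end{remark}

We give $M^k$ the maximum metric, so that $D_r(\xb)=\prod_iD_r(x_i)$, and we write
$|\cdot|$ for Riemannian volume. Besides $Q_r$ we consider its average over the
centres,
\[
\overline Q_r(B|\xb):=\frac1{|D_r(\xb)|}\int_{D_r(\xb)}Q_r(B|\zb)\,d\zb .
\]
This is a deterministic form of the idea of adding noise to the data, which is
due to \cite{FP,DSJP}.

\begin{definition}
A measure on $\R^n$ is \emph{flat} if it is the Lebesgue measure of a linear
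subspace, of any dimension from $0$ to $n$, normalized to give mass one to the unit
ball. Let $\lambda\in\Pp(M)$ and $x\in\supp\lambda$. The \emph{blow-up}
$\lambda_{x,r}$ is the image of $\lambda/\lambda(D_r(x))$, restricted to a fixed
normal ball around $x$, under $r^{-1}\exp_x^{-1}$. Let $\alpha(x,r)$ be its distance
from the flat measures on $T_xM\cong\R^n$, in an $O(n)$-invariant metric for vague
convergence. We call $\lambda$ \emph{flat in measure} if $\alpha(\cdot,r)\to0$ in
$\lambda$-measure as $r\to0$, and \emph{almost everywhere flat} if this convergence
holds $\lambda$-almost everywhere.
\end{definition}

Let $\Pp_\lambda$ be the set of $p\in\Pp(M)$ whose non-atomic part is absolutely
continuous with respect to $\lambda$. The atoms are unrestricted, so $\Pp_\lambda$
is not a dominated family. A \emph{$\lambda$-model} is a model with
$p_\theta\in\Pp_\lambda$ for $\mu_\Theta$-almost all $\theta$. We give $\Pp(M)$ the
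weak topology. We call $B\subset\Theta$ a \emph{continuity set} if
$B=\pb^{-1}(\Uu)$ for a Borel set $\Uu\subset\Pp(M)$ with
$\mu_\Theta(\pb^{-1}(\partial\Uu))=0$. Finally, $\PP$ is the joint law of
$\theta\sim\mu_\Theta$ and of a sequence $x_1,x_2,\dots$ drawn independently from
$p_\theta$, and $\xb^k:=(x_1,\dots,x_k)$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $(M,g)$ have bounded geometry.

(1) For every model, every $k$ and every Borel set $B\subset\Theta$, both
$Q_r(B|\xb)$ and $\overline Q_r(B|\xb)$ tend to $\post(B|\xb)$ as $r\to0$, for
$m_k$-almost every $\xb$.

(2) For every model and every continuity set $B$,
\begin{equation}\label{eq:unifbar}
\lim_{r\to0}\ \sup_{k\ge1}\ \bigl|\overline Q_r(B|\xb^k)-\post(B|\xb^k)\bigr|=0
\qquad\PP\text{-almost surely}.
\end{equation}

(3) A measure $\lambda\in\Pp(M)$ is flat in measure if and only if, for every
$\lambda$-model and every continuity set $B$,
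\begin{equation}\label{eq:unif}
\lim_{r\to0}\ \sup_{k\ge1}\ \bigl|Q_r(B|\xb^k)-\post(B|\xb^k)\bigr|=0
\end{equation}
in $\PP$-probability. If $\lambda$ is almost everywhere flat, then \eqref{eq:unif}
holds almost surely. If $\lambda$ is not flat in measure, then there are a countable
$\lambda$-model and a continuity set for which, with probability at least $1/2$,
the supremum in \eqref{eq:unif} equals $1$ along a sequence $r_j\to0$.
\end{theorem}

The assertion of (1) about $Q_r$ is the known formula \eqref{eq:JLT}; the
improvement lies in (2) and (3). In particular, \eqref{eq:unif} holds almost surely
for every prior on distributions without singular continuous part (Example
\ref{ex:dir}). It can fail when the data follow the Cantor distribution, even if
the prior has an atom at the truth (Example \ref{ex:cantor}). We also obtain
posterior consistency with no relation between $r$ and $k$ (Corollary
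\ref{cor:weak}).

The difficulty is that the constant in Besicovitch's theorem on $M^k$ grows
exponentially with $k$. For a fixed model, Hoeffding's inequality can absorb only a
factor $e^{\eps k}$ with small $\eps$. Thus the theorem amounts to deciding when the
exponential loss can be removed.

We write $d$ for the distance, $\|\nu\|$ for the total mass of a measure, $p(h)$ for
$\int h\,dp$, and $\omega_n$ for the volume of the unit ball of $\R^n$. A posterior
defined on $M^k$ restricts to one on $\Xx^k$, so we assume $\Xx=M$. Integrands with a
vanishing denominator occur only on null sets and are set to zero.

In Section \ref{sec:tools} we prove two maximal inequalities and a characterization
of flat measures. In Section \ref{sec:bayes} we deduce Theorem \ref{thm:main}. Section
\ref{sec:cons} contains consequences and examples.

\section{Flat measures and maximal inequalities}\label{sec:tools}

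In this section we first collect some facts about small balls (Lemmas \ref{lem:geo}
and \ref{lem:K}). Then we prove maximal inequalities on $M^k$ with an arbitrarily
small exponential rate (Propositions \ref{prop:avg} and \ref{prop:cen}). Finally we
characterize flat measures by two properties of their balls (Proposition
\ref{prop:rig}). Throughout, $\delta\in(0,1)$ and
\[
A:=(1+\delta)^{n+2}.
\]

\subsection{Small balls}

The next lemma is standard; compare \cite{Ald} for (1) and \cite[2.8.9]{Fed},
\cite{Sto} for (3).

\begin{lemma}\label{lem:geo}
There are $\rho\in(0,1]$, $C_0\ge1$ and $N\in\mathbb N$, depending only on $M$, with
the following properties for $r\le\rho$.

(1) For $L\ge1$, every ball $D_{Lr}(y)\subset M$ is a union of at most
$C_0L^ne^{C_0Lr}$ Borel sets of diameter less than $r$. Hence, for every
$\lambda\in\Pp(M)$,
\begin{equation}\label{eq:cover}
\int_{D_{Lr}(y)}\frac{d\lambda(x)}{\lambda(D_r(x))}\le C_0L^ne^{C_0Lr}.
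\end{equation}

(2) As $r\to0$, $|D_r(x)|/(\omega_nr^n)\to1$ uniformly in $x\in M$. If $x,y\in M^k$
and $d(x,y)\le r/k$, then
\[
|D_r(x)\triangle D_r(y)|\le C_0k\,\frac{d(x,y)}r\,|D_r(x)|.
\]

(3) There is a Borel map $\dir:\{(x,y)\in M^2:d(x,y)<\rho\}\to\{1,\dots,N\}$ such that
$\dir(x,y)=\dir(x',y)$ implies $d(x,x')\le\max(d(x,y),d(x',y))$.
\end{lemma}

\begin{proof}
By Rauch comparison, $\exp_x$ is $(1+o(1))$-bi-Lipschitz on the ball of radius $r$,
uniformly in $x$. Choose $\rho$ so that it is $2$-bi-Lipschitz on the ball of radius
$2\rho$. The first claim of (1) follows from Bishop's volume bound applied to a
maximal $r/3$-separated set. Each set of diameter less than $r$ contributes at most
$1$ to \eqref{eq:cover}.

The map $\exp_x$ sends centred annuli onto centred annuli. Thus
$|D_{r\pm h}(x)|=(1+O(h/r))|D_r(x)|$ for $x\in M$ and $h\le r$. Taking products with
$h=d(x,y)$ gives (2).

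For (3), choose a Borel orthonormal frame and cut the unit sphere into $N$ Borel sets
of diameter at most $1/2$. Let $\dir(x,y)$ record the set containing the direction of
$\exp_y^{-1}x$, and put $\dir(y,y)=1$. Suppose that the labels agree and
$0<d(x',y)\le d(x,y)$. Let $x''$ be the point at distance $d(x',y)$ from $y$ on the
geodesic to $x$. Then $d(x',x'')\le d(x',y)$ and $d(x'',x)=d(x,y)-d(x',y)$, which
proves the claim.
\end{proof}

For $\lambda\in\Pp(M)$ let $K(r,\delta)$ be the set of $x\in\supp\lambda$ such that
\[
\lambda(D_{6r}(x))\le7^n\lambda(D_r(x)),\qquad
\lambda(D_{(1+\delta)r}(y))\le(1+\delta)^{n+1}\lambda(D_r(x))
\quad\text{for all }y\in D_{2r}(x).
\]
It is Borel, since by lower semicontinuity $y$ may be restricted to a countable dense
set.

\begin{lemma}\label{lem:K}
If $\lambda$ is flat in measure, then $\lambda(K(r,\delta))\to1$ as $r\to0$. If
$\lambda$ is almost everywhere flat, then $\lambda$-almost every $x$ belongs to
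$K(r,\delta)$ for all small $r$.
\end{lemma}

\begin{proof}
A flat measure gives mass at most $s^n$ to every closed ball of radius $s\ge1$, and
the flat measures form a compact set. So $r_i\to0$ and $\alpha(x,r_i)\to0$ imply
$x\in K(r_i,\delta)$ for large $i$. This is the second assertion. The first follows by
passing to subsequences that converge almost everywhere.
\end{proof}

\subsection{Two maximal inequalities}

For Lebesgue measure, and more generally for strongly microdoubling measures, weak
type bounds polynomial in the dimension are due to Stein and Str\"omberg \cite{SS} and
Naor and Tao \cite{NT}. Our measures need not be doubling. We borrow the separation of
scales from these papers, and the selection from large to small scales from
Lindenstrauss \cite{Lin}.

\begin{proposition}\label{prop:avg}
Let $\delta,s\in(0,1)$. There are $r_\delta>0$ and $C=C(M,\delta,s)$ such that the
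following holds for all $k\ge1$, all $t>0$ and all finite measures $m,\nu$ on $M^k$.
Put $G_r:=\{z:\nu(D_r(z))>t\,m(D_r(z))\}$. Then the set of $x$ satisfying
\begin{equation}\label{eq:dense}
|G_r\cap D_r(x)|>s|D_r(x)|
\end{equation}
for some $r\le r_\delta$ has outer $m$-measure at most $Ck^2A^{2k}\|\nu\|/t$.
\end{proposition}

\begin{proof}
Put $\rho_j:=r_\delta(1+\delta)^{-j}$ and $v_j:=(\omega_n\rho_j^n)^k$ for $j\ge0$. By
Lemma \ref{lem:geo}(2) we can choose $r_\delta\le\rho$ so that
$A^{-k}v_j\le|D_r(x)|\le A^kv_j$ whenever $r\in(\rho_{j+1},\rho_j]$. Let $F_j$ be the
set of $x$ satisfying \eqref{eq:dense} for some $r$ in this interval.

Put $\eta:=s/(4C_0k)$. Take a maximal $\eta\rho_j$-separated set
$\{x_a\}\subset F_j$, with corresponding radii $r_a$, and let
$H_j:=\bigcup_aG_{r_a}\cap D_{r_a}(x_a)$. For $z\in H_j$ let $r_j(z)$ be the largest
$r_a$ such that $z\in G_{r_a}\cap D_{r_a}(x_a)$. Every $x\in F_j$ is within
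$2\eta r_a$ of some $x_a$, so Lemma \ref{lem:geo}(2) gives
\begin{equation}\label{eq:H}
|\{z\in H_j:d(x,z)<r_j(z)\}|\ge|G_{r_a}\cap D_{r_a}(x_a)\cap D_{r_a}(x)|
\ge\tfrac s2A^{-k}v_j .
\end{equation}

For Borel sets $E_j\subset H_j$, to be chosen, put
\[
w_j(y):=v_j^{-1}|\{z\in E_j:d(y,z)<r_j(z)\}|\le A^k .
\]
Since $z\in G_{r_j(z)}$, Fubini's theorem gives $t\int w_j\,dm\le\int w_j\,d\nu$. By
Lemma \ref{lem:geo}(1), a ball of radius $3\rho_j$ contains at most
$Z:=(C_1/\eta)^{nk}$ points $x_a$, where $C_1=C_1(M)\ge1$. Let
$d(y,y')\le\rho_j/(2k)$. A point counted in just one of $w_j(y)$, $w_j(y')$ lies in
$D_{r_a}(y)\triangle D_{r_a}(y')$ for some $x_a\in D_{3\rho_j}(y)$. Hence
\begin{equation}\label{eq:lip}
|w_j(y)-w_j(y')|\le2C_0kZA^k\,d(y,y')/\rho_j .
\end{equation}
Let $L$ be the least positive integer with
$2C_0kZA^k\sum_{i\ge1}(1+\delta)^{-iL}\le1$. Then $L\le Ck^2$.

Now restrict all indices to one residue class modulo $L$, and define recursively
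\[
W_j:=\sum_{i<j}w_i,\qquad E_j:=\{z\in H_j:W_j(z)\le2\},\qquad W:=\sum_jw_j .
\]
By \eqref{eq:lip}, $|W_j(y)-W_j(y')|\le1$ when $d(y,y')\le\rho_j$. So $w_j(y)>0$
implies $W_j(y)\le3$, and therefore $W\le3+A^k\le4A^k$.

Let $x\in F_j$. Either $W_j(x)>1$, or $H_j\cap D_{\rho_j}(x)\subset E_j$ and
\eqref{eq:H} applies to $w_j(x)$. In both cases $W(x)\ge\frac s2A^{-k}$. Thus the
union of the $F_j$ in this class has outer measure at most
\[
\frac{2A^k}s\int W\,dm\le\frac{2A^k}{st}\int W\,d\nu\le\frac{8A^{2k}}{st}\|\nu\| .
\]
It remains to sum over the $L$ classes.
\end{proof}

The second inequality concerns centred balls. It separates regular coordinates, which
cost $A^3$ each, from arbitrary ones, which cost $N^2$ each.

\begin{proposition}\label{prop:cen}
Fix a model, disjoint finite sets $I,J$, a countable set $\Rr\subset(0,\rho]$, a
measure $\lambda\in\Pp(M)$ and a Borel set $K\subset\supp\lambda$. Let
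$f_\theta(u)\ge0$ be jointly measurable and zero for $u\notin K$, with
$p'_\theta:=f_\theta\lambda\le p_\theta$. Suppose that for all $\theta$, $u\in K$,
$r\in\Rr$ and $y\in D_{2r}(u)$,
\begin{align}
f_\theta(u)\lambda(D_r(u))&\le A\,p_\theta(D_r(u)),\label{eq:h1}\\
p'_\theta(D_{(1+\delta)r}(u))&\le A\,p_\theta(D_r(u)),\label{eq:h2}\\
\lambda(D_{(1+\delta)r}(y))&\le A\,\lambda(D_r(u)).\label{eq:h3}
\end{align}
Let $\tau_\theta$ be a measurable family of subprobability measures on $M^J$. Put
\[
m:=\int p_\theta^I\otimes\tau_\theta\,d\mu_\Theta,\qquad
m':=\int(p'_\theta)^I\otimes\tau_\theta\,d\mu_\Theta .
\]
Then for every finite measure $\nu$ on $M^I\times M^J$ and every $t>0$,
\[
m'\{x:\nu(D_r(x))>t\,m(D_r(x))\text{ for some }r\in\Rr\}
\le C_\delta A^{3|I|}N^{2|J|}\|\nu\|/t ,
\]
where $C_\delta$ depends only on $\delta$.
\end{proposition}

\begin{proof}
We may assume that $\Rr=\{r_1>r_2>\dots\}$ is finite. Fix $c\in\{1,\dots,N\}^J$ and put
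\[
S_r(x):=\{y\in D_r(x):\dir(x_j,y_j)=c_j\text{ for all }j\in J\}.
\]
Each ball is a union of $N^{|J|}$ such sectors. So it suffices to prove, for every
$t>0$, that $m'(\bigcup_iF_i)\le C_\delta A^{3|I|}\|\nu\|/t$, where
\[
F_i:=\{x\in K^I\times M^J:\nu(S_{r_i}(x))>t\,m(D_{r_i}(x))\}.
\]

Write $x=(u,v)\in M^I\times M^J$ and $D_r^+(x):=D_{(1+\delta)r}(u)\times D_r(v)$. We have
$m'(du,dv)=\lambda^I(du)\,\sigma_u(dv)$ with
$\sigma_u:=\int\prod_{a\in I}f_\theta(u_a)\,\tau_\theta\,d\mu_\Theta$. For $u\in K^I$ and
$r\in\Rr$, \eqref{eq:h1} and \eqref{eq:h2} give
\begin{equation}\label{eq:two}
\lambda^I(D_r(u))\,\sigma_u(D_r(v))\le A^{|I|}m(D_r(x)),\qquad
m'(D_r^+(x))\le A^{|I|}m(D_r(x)).
\end{equation}
Define recursively
\begin{gather*}
E_i:=\Bigl\{x\in F_i:\sum_{j<i}(\Phi_j+\Psi_j)(x)\le1\Bigr\},\\
\Phi_i(x):=\int_{E_i}\frac{1_{D^+_{r_i}(x')}(x)}{m(D_{r_i}(x'))}\,dm'(x'),\qquad
\Psi_i(u,v):=\int\frac{1_{E_i}(u,v')\,1_{D_{r_i}(v')}(v)}{\sigma_u(D_{r_i}(v'))}\,d\sigma_u(v').
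\end{gather*}
Then $\int\Phi_i\,dm'\le A^{|I|}m'(E_i)$ by \eqref{eq:two}, and
$\int\Psi_i\,dm'=m'(E_i)$. On $F_i\setminus E_i$ we have $\sum_j(\Phi_j+\Psi_j)>1$.
Therefore
\[
m'\Bigl(\bigcup_iF_i\Bigr)\le(2+A^{|I|})\sum_im'(E_i).
\]
Put
\[
w_i(y):=\int_{E_i}\frac{1_{S_{r_i}(x)}(y)}{m(D_{r_i}(x))}\,dm'(x).
\]
Since $\int w_i\,d\nu\ge t\,m'(E_i)$, it remains to show that
$\sum_iw_i(y)\le C_\delta A^{2|I|}$ for every $y$.

Fix $y=(y_I,y_J)$. Let $l$ be the last index such that $y\in S_{r_l}(x^*)$ for some
$x^*\in E_l$; if there is none, the sum is zero. Suppose $\delta r_i\ge r_l$ and
$y\in S_{r_i}(x)$. Then $x^*\in D^+_{r_i}(x)$, by the triangle inequality in the
coordinates $I$ and Lemma \ref{lem:geo}(3) in the coordinates $J$. So these indices
contribute at most $\sum_{i<l}\Phi_i(x^*)\le1$.

The other contributing radii lie in $[r_l,r_l/\delta)$. They split into at most
$C_\delta$ groups, each contained in an interval $[r,(1+\delta)r]$ with $r\in\Rr$. Let
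$V_i(u)$ be the set of $v\in D_{r_i}(y_J)$ with $(u,v)\in E_i$ and $\dir(v_j,y_j)=c_j$
for all $j\in J$. By \eqref{eq:two}, one group contributes at most
\[
A^{|I|}\int_{K^I\cap D_{(1+\delta)r}(y_I)}
\Bigl(\sum_i\int_{V_i(u)}\frac{d\sigma_u(v)}{\sigma_u(D_{r_i}(v))}\Bigr)
\frac{d\lambda^I(u)}{\lambda^I(D_r(u))}.
\]
The inner sum is at most $2$. To see this, let $i^*$ be the last index with
$V_{i^*}(u)\ne\emptyset$, and pick $v^*\in V_{i^*}(u)$. By Lemma \ref{lem:geo}(3),
$v^*\in D_{r_i}(v)$ for all $v\in V_i(u)$ and $i\le i^*$. So the terms with $i<i^*$ add
up to at most $\sum_{i<i^*}\Psi_i(u,v^*)\le1$. The last term is at most $1$ because
$V_{i^*}(u)\subset D_{r_{i^*}}(v)$ for each of its points $v$. By \eqref{eq:h3}, applied
in each coordinate, the group thus contributes at most $2A^{2|I|}$.
\end{proof}

For $I=\emptyset$ we may take $K=\emptyset$. We then recover the usual weak type
inequality for an arbitrary finite measure on $M^J$, and with it the theorem on
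Lebesgue points. Here and below rational radii suffice, because the mass of an open
ball is left-continuous in its radius.

\subsection{A characterization of flat measures}

\begin{proposition}\label{prop:rig}
Let $\nu$ be a Radon measure on $\R^n$ of polynomial growth, with $0\in\supp\nu$.
Suppose that for every $s>0$,
\begin{align}
&\int_{D_s(y)}\frac{d\nu(z)}{\nu(D_s(z))}\le1&&\text{for all }y\in\R^n,\label{eq:a}\\
&\nu(D_s(z))=\nu(D_s(z'))&&\text{for all }z,z'\in\supp\nu\text{ with }|z-z'|<s.\label{eq:b}
\end{align}
Then $\nu$ is a multiple of the Lebesgue measure of a linear subspace.
\end{proposition}

Condition \eqref{eq:b} alone is far from sufficient: it holds for spheres and lattices.
Step 1 below shows that $\nu$ is symmetric in the sense of Mattila and Preiss
\cite{MP}. The study of Gaussian moments at infinity in Steps 2--4 follows the method
of \cite{Pre,MP,KP}.

\begin{proof}
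Let $V$ be the linear span of $\supp\nu$ and $l:=\dim V$. We may assume $l\ge1$, and we
work inside $V$.

\underline{Step 1}. We show that
\begin{equation}\label{eq:sym}
\int(z-x)\,\psi(|z-x|)\,d\nu(z)=0\qquad\text{for all }x\in\supp\nu
\end{equation}
and all rapidly decreasing continuous $\psi$. Put $a(s):=\nu(D_s(x))$, and let
$h:=|y-x|<s$. By \eqref{eq:b}, a point $z\in\supp\nu\cap D_s(x)$ has $\nu(D_s(z))=a(s)$,
and a point $z\in\supp\nu\cap D_s(y)$ has $\nu(D_s(z))\le\nu(D_{s+h}(z))=a(s+h)$. So
\eqref{eq:a} gives
\[
\frac{\nu(D_s(y)\setminus D_s(x))}{a(s+h)}\le\frac{\nu(D_s(x)\setminus D_s(y))}{a(s)},
\]
and hence
\[
\nu(D_s(y))-a(s)\le\frac{(a(s+h)-a(s))(a(s)-a(s-h))}{a(s)}.
\]
Integrate against $\omega(s)\,ds$, where $0\le\omega\in C_c(0,\infty)$. By Fubini's
theorem the right side contributes at most
\[
Ch\,(\nu\otimes\nu)\{(z,z'):|z-x|\le C,\ 0<|z-x|-|z'-x|<2h\}=o(h).
\]
So the $C^1$ function $y\mapsto\int\omega(s)\nu(D_s(y))\,ds$ has zero gradient at $x$.
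This is \eqref{eq:sym} for $\psi(s)=\omega(s)/s$. The general case follows by
approximation.

\underline{Step 2}. We determine the growth of $\nu$. For a measure $\sigma$ on $V$ put
\[
\sigma_R(E):=R^{-l}\sigma(RE),\qquad u_\sigma(v):=\int e^{-|z-v|^2/2}\,d\sigma(z),\qquad
\gamma_\sigma:=u_\sigma(0)^{-1}e^{-|z|^2/2}\sigma .
\]
Let $c(R):=u_{\nu_R}(0)$ and let $Z$ have law $\gamma_{\nu_R}$. Then
\begin{equation}\label{eq:logder}
Rc'(R)/c(R)=\E|Z|^2-l .
\end{equation}
Fix $y\in\supp\nu$, and put $v:=y/R$ and $\xi:=\la Z,v\ra$. Equation \eqref{eq:sym} at
$0$ and at $y$ gives
\begin{equation}\label{eq:tilt}
\E Z=0,\qquad\E[Z(e^\xi-1)]=v\,\E e^\xi .
\end{equation}
Thus $\E e^\xi-1\le\E[\xi e^\xi]=|v|^2\E e^\xi$, so $1\le\E e^\xi\le(1-|v|^2)^{-1}$ for
large $R$. Since $\xi(e^\xi-1)\ge\xi_+^2$, we get $\E\la Z,y\ra_+^2\le2|y|^2$ for large
$R$.

Because $\E Z=0$ and $\supp\nu$ spans $V$, every unit vector has positive inner product
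with some point of $\supp\nu$. By compactness, finitely many points suffice. Hence
$\E|Z|^2\le C$ for large $R$. Now \eqref{eq:logder} gives $c(2R)\le Cc(R)$, that is,
$\E e^{3|Z|^2/8}\le C$. We may therefore expand \eqref{eq:tilt} to obtain
$\E[Z\la Z,y\ra]=y+O(1/R)$. Letting $y$ run through a basis gives
$\E|Z|^2=l+O(1/R)$. By \eqref{eq:logder}, $c(R)$ has a finite positive limit. We
normalize $\nu$ so that this limit is $1$. In particular $\nu(D_R(0))\le CR^l$ for
$R\ge1$.

Let $\Tt$ be the set of vague limit points of $\nu_R$ as $R\to\infty$. It is nonempty,
compact and invariant under $\sigma\mapsto\sigma_R$. By the growth bound, Gaussian
moments pass to the limit. So every $\sigma\in\Tt$ satisfies $\nabla u_\sigma=0$ on
$\supp\sigma$, and $u_{\sigma_R}(0)=1$ for all $R$. By uniqueness of the Laplace
transform, $|z|$ has the same law under $\gamma_\sigma$ as under the standard Gaussian
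measure $\gamma$ of $V$.

\underline{Step 3}. We show that no nonzero polynomial on $V$ vanishes on $\supp\nu$.
First we prove by induction on $j$ that there is $\sigma\in\Tt$ such that all
$\gamma_{\sigma_R}$ have the same moments as $\gamma$ up to order $j$. The case $j=0$ is
clear.

Suppose that $\sigma$ works for $j-1$, and put
$T_R:=\int z^{\otimes j}\,d(\gamma_{\sigma_R}-\gamma)$. The Taylor polynomial of degree
$j$ of $u_{\sigma_R}$ at $0$ is $1+\la T_R,v^{\otimes j}\ra/j!$. The derivatives of order
$j+1$ are bounded on the unit ball uniformly in $R$. For $y\in\supp\sigma$, the equation
$\nabla u_{\sigma_R}(y/R)=0$ therefore gives $\la T_R,y^{\otimes j}\ra=O(1/R)$.

Let $\sigma'=\lim\sigma_{R_i}\in\Tt$ with $R_i\to\infty$. Fix $R$ and put
$\gamma':=\gamma_{\sigma'_R}$ and
$T:=\lim T_{RR_i}=\int z^{\otimes j}\,d(\gamma'-\gamma)$. The homogeneous polynomial
$P(y):=\la T,y^{\otimes j}\ra$ vanishes on $\supp\sigma$, hence on $\supp\gamma'$. So,
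with a constant $c_j$,
\[
|T|^2=\int P\,d(\gamma'-\gamma)=-\int P\,d\gamma=-c_j\int|z|^j\,d(\gamma'-\gamma)=0 .
\]
Thus $\sigma'$ works for $j$.

If a polynomial vanishes on $\supp\nu$, then its top homogeneous part $P$ vanishes on the
support of every $\sigma\in\Tt$. Taking $j=2\deg P$ gives $\int P^2\,d\gamma=0$, so
$P=0$.

\underline{Step 4}. Let $\phi(z)$ be $e^{-|z|^2/2}$ times a polynomial in $|z|^2$, and
put
\[
U_R(y):=\int\phi\bigl((z-y)/R\bigr)\,d\nu(z).
\]
By \eqref{eq:sym}, $\nabla U_R=0$ on $\supp\nu$. Fix $j$. By Step 3 there is a finite set
$Y\subset\supp\nu$ such that $\max_Y|P|$ is a norm on polynomials of degree at most $j$.
The derivatives of $U_R$ of order $j+2$ are $O(R^{l-j-2})$ on bounded sets. So the Taylor
polynomial of degree $j$ of $\nabla U_R$ at $0$ is $O(R^{l-j-2})$ on $Y$, and so are its
coefficients. As $j$ is arbitrary, we obtain
\begin{equation}\label{eq:rapid}
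\partial^\beta U_R(0)=O(R^{-q}),\qquad U_R(y)-U_R(0)=O(R^{-q})
\end{equation}
for every $q$, every multi-index $\beta\ne0$ and every $y\in V$.

For $\phi(z)=e^{-|z|^2/2}$, this shows that the analytic function $u_\sigma$ is constant
for each $\sigma\in\Tt$. Equivalently, $\gamma_\sigma$ has the Laplace transform of
$\gamma$. Hence $\nu_R$ converges to a positive multiple of the Lebesgue measure of $V$.
In particular
\begin{equation}\label{eq:asdense}
d(z,\supp\nu)=o(|z|)\qquad\text{as }z\to\infty\text{ in }V.
\end{equation}

\underline{Step 5}. Fix $y\in V$ and put $F(s):=\nu(D_s(0))-\nu(D_s(y))$. Let $s$ be
large and $z\in\supp\nu\cap D_s(y)$. By \eqref{eq:asdense} there is a point of $\supp\nu$
near $z/2$ whose distances from $0$ and from $z$ are both less than $s$. Applying
\eqref{eq:b} twice gives $\nu(D_s(z))=\nu(D_s(0))$. So \eqref{eq:a} yields $F(s)\ge0$ for
all $s\ge s_1$, with some $s_1>0$.

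Now use \eqref{eq:rapid} with $\phi(z)=\int_{|z|}^\infty s^{2j+1}e^{-s^2/2}\,ds$. It gives
$\int_0^\infty F(s)s^{2j+1}e^{-s^2/2R^2}\,ds\to0$. By monotone convergence on
$[s_1,\infty)$,
\[
\int_0^\infty F(s)\,s^{2j+1}\,ds=0\qquad\text{for all }j\ge0 .
\]
In particular $\int_{s_1}^\infty F(s)(s/s_1)^{2j+1}\,ds\le\int_0^{s_1}|F|\,ds$. Letting
$j\to\infty$ shows that $F=0$ almost everywhere on $(s_1,\infty)$. The Weierstrass
theorem then gives $F=0$ almost everywhere on $(0,s_1)$. Hence $u_\nu(y)=u_\nu(0)$ for
all $y\in V$. So $\gamma_\nu=\gamma$, and $\nu$ is a multiple of Lebesgue measure.
\end{proof}

\section{Flat measures and Bayes' formula}\label{sec:bayes}

In this section we prove Theorem \ref{thm:main}. We first treat a fixed sample size and
reduce uniformity to a concentration property (Lemma \ref{lem:red}). The two maximal
inequalities give this property for $\overline Q_r$ and for $Q_r$. The necessity of
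flatness comes from Proposition \ref{prop:rig}.

\subsection{Posterior distributions and concentration}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Put $\beta:=\post(B|\cdot)$. Then $Q_r(B|\zb)$ is the $m_k$-average of $\beta$ over
$D_r(\zb)$. Let $\beta':M^k\to[0,1]$ be continuous and put $\nu:=|\beta-\beta'|m_k$. Apply
Proposition \ref{prop:avg}, and Proposition \ref{prop:cen} with $I=\emptyset$, to $m=m_k$.
Outside a set of measure at most $C(k,s)\|\nu\|/t$, the upper limits of $|Q_r-\beta|$ and
$|\overline Q_r-\beta|$ as $r\to0$ are at most $s+t+|\beta-\beta'|$. Let $\beta'\to\beta$
in $L^1(m_k)$, and then $s,t\to0$.
\end{proof}

Fix a $1$-Lipschitz function $h:M\to[0,1]$ and $\eps>0$. For $\xb\in M^k$ put
\[
\hat h(\xb):=\frac1k\sum_{i=1}^kh(x_i),\qquad
B_k(\xb):=\{\theta':|p_{\theta'}(h)-\hat h(\xb)|>3\eps\}.
\]
Let $T_r$ denote either $Q_r$ or $\overline Q_r$, and put
\[
\Delta_{h,\eps}(r,k_0):=\sup_{k\ge k_0}T_r(B_k(\xb^k)|\xb^k).
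\]

\begin{lemma}\label{lem:red}
Suppose that for all $h$ and $\eps$ we have $\Delta_{h,\eps}(r,k_0)\to0$ as
$(r,k_0)\to(0,\infty)$, almost surely or in probability. Then, for every continuity set
$B$, $\sup_k|T_r(B|\xb^k)-\post(B|\xb^k)|\to0$ in the same sense.
\end{lemma}

\begin{proof}
Write $B=\pb^{-1}(\Uu)$ as in the definition of a continuity set. The empirical measures
converge to $p_\theta$, so $1_B(\theta)$ is almost surely a function of the observations.
As in Doob's consistency theorem \cite{Doob}, martingale convergence gives
\begin{equation}\label{eq:doob}
\post(B|\xb^k)\to1_B(\theta)\quad\text{almost surely}.
\end{equation}

Choose $1$-Lipschitz functions $h_i:M\to[0,1]$ such that the maps $p\mapsto p(h_i)$
generate the weak topology. Almost surely $p_\theta\notin\partial\Uu$. Given $\eta>0$, we
can thus choose $q$ and $\eps$ so that, for all large $k_0$, the following hold together
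with probability at least $1-\eta$:
\begin{itemize}
\item $1_\Uu$ is constant on $\{p:|p(h_i)-p_\theta(h_i)|\le4\eps\text{ for }i\le q\}$;
\item $|\hat h_i(\xb^k)-p_\theta(h_i)|\le\eps$ for all $i\le q$ and $k\ge k_0$;
\item $|\post(B|\xb^k)-1_B(\theta)|\le\eta$ for all $k\ge k_0$.
\end{itemize}
On this event,
\[
\sup_{k\ge k_0}|T_r(B|\xb^k)-\post(B|\xb^k)|\le\eta+\sum_{i\le q}\Delta_{h_i,\eps}(r,k_0).
\]
The finitely many $k<k_0$ are covered by Theorem \ref{thm:main}(1).
\end{proof}

To estimate $\Delta_{h,\eps}$ we introduce the measure
\[
\nu_k(E):=\PP\{\xb^k\in E,\ |p_\theta(h)-\hat h(\xb^k)|>\eps\}
\]
on $M^k$. Hoeffding's inequality \cite{Hoe} gives, for every prior,
\begin{equation}\label{eq:hoeff}
\|\nu_k\|\le2e^{-2\eps^2k}.
\end{equation}
Let $r\le\eps$, $\xb\in\supp m_k$ and $\zb\in D_r(\xb)$. On $D_r(\zb)$ the function
$\hat h$ differs from $\hat h(\xb)$ by at most $2\eps$. Hence
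\begin{equation}\label{eq:ratio}
Q_r(B_k(\xb)|\zb)\le\frac{\nu_k(D_r(\zb))}{m_k(D_r(\zb))}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Choose $\delta$ with $A^2\le e^{\eps^2/2}$, and fix $s\in(0,1)$. Apply Proposition
\ref{prop:avg} to $m_k$ and $\nu_k$ with $t=e^{-\eps^2k}$. By \eqref{eq:hoeff} and
\eqref{eq:ratio}, outside an event of probability at most $Ck^2e^{-\eps^2k/2}$ we have
\[
\overline Q_r(B_k(\xb^k)|\xb^k)\le s+e^{-\eps^2k}\qquad\text{for all }r\le\min(r_\delta,\eps).
\]
These probabilities are summable and $s$ is arbitrary. The Borel--Cantelli lemma and
Lemma \ref{lem:red} give \eqref{eq:unifbar}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(3): sufficiency}

Consider a $\lambda$-model. After discarding a null set of parameters, the non-atomic part
of every $p_\theta$ has the form $\varphi_\theta\lambda$. The function $p_\theta(\{x\})$ is
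jointly measurable, being a limit of masses of balls. By the differentiation theorem,
$\varphi_\theta(x)$ can be chosen finite and jointly measurable.

We treat both modes of convergence together. Let $r_0\le\min(\rho,\eps)$. To prove
convergence in probability put $\Rr:=\{r_0\}$. To prove almost sure convergence put
$\Rr:=\mathbb Q\cap(0,r_0]$. Let $K:=\bigcap_{r\in\Rr}K(r,\delta)$. Under the respective
hypothesis, Lemma \ref{lem:K} gives $\lambda(K)\to1$ as $r_0\to0$.

\underline{Step 1}. We isolate the regular part of $p_\theta$. Fix $\kappa\in(0,1)$ with
$(1+\delta)^{n+1}+\kappa\le A(1-\kappa)$. For an integer $L$ let
$H_\theta:=\{x:p_\theta(\{x\})\ge1/L\}$. Let $K_\theta$ be the set of $x\in K$ such that
$p_\theta(\{x\})=0$, $d(x,H_\theta)>4r_0$, and
\[
\int_{D_r(x)}|\varphi_\theta-\varphi_\theta(x)|\,d\lambda
\le7^{-n}\kappa\,\varphi_\theta(x)\,\lambda(D_r(x))\qquad\text{for all }r\le4r_0 .
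\]
Put $f_\theta:=\varphi_\theta1_{K_\theta}$, so that $p'_\theta$ is the restriction of
$p_\theta$ to $K_\theta$.

We check the hypotheses of Proposition \ref{prop:cen}. Condition \eqref{eq:h3} holds by the
definition of $K$. Let $u\in K$ and $r\in\Rr$. Conditions \eqref{eq:h1} and \eqref{eq:h2}
are trivial unless $D_{2r}(u)$ contains a point $x\in K_\theta$; we take $x=u$ if possible.
Then $D_{2r}(u)\subset D_{4r}(x)\subset D_{6r}(u)$, and so
\begin{align*}
p_\theta(D_r(u))&\ge(1-\kappa)\,\varphi_\theta(x)\,\lambda(D_r(u)),\\
p'_\theta(D_{(1+\delta)r}(u))&\le((1+\delta)^{n+1}+\kappa)\,\varphi_\theta(x)\,\lambda(D_r(u)).
\end{align*}
Both conditions follow.

Call $\theta$ \emph{good} if the points of $H_\theta$ are more than $4r_0$ apart and
$p_\theta(H_\theta\cup K_\theta)\ge1-\delta$. As $L\to\infty$, $p_\theta(H_\theta)$ tends to
the mass of the atomic part. For fixed $L$ and $r_0\to0$, $p_\theta(K_\theta)$ tends to the
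mass of the non-atomic part, by the theorem on Lebesgue points and because
$\lambda(K)\to1$. So, given $\eta>0$, we can fix $L$ such that $\theta$ is good with
probability at least $1-\eta$ for all small $r_0$.

\underline{Step 2}. We sort the observations. For good $\theta$ and a sample $\xb^k$, let
$I:=\{i:x_i\in K_\theta\}$. Let $J_0$ be the set of indices at which a point of $H_\theta$
occurs for the first time, and $P$ the set of indices at which such a point is repeated.
Let $\iota:P\to J_0$ send a repetition to the first occurrence. Let $J\supset J_0$ be the
complement of $I\cup P$. We call $\pi:=(I,J,J_0,\iota)$ the \emph{pattern} of the sample.

We have $|J_0|\le L$. By Hoeffding's inequality, $|J\setminus J_0|\le2\delta k$ except with
probability $e^{-2\delta^2k}$. For $k\ge L/\delta$ we therefore only need patterns with
$|J|\le3\delta k$.

There may be too many patterns for a union bound, but the following sets separate them. Let
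$\Omega_\pi$ be the set of $y\in M^k$ such that, for all $i\notin J$ and $j\in J_0$,
\[
d(y_i,y_j)<2r_0\iff i\in P\text{ and }\iota(i)=j .
\]
If $\xb^k$ has pattern $\pi$, then $D_{r_0}(\xb^k)\subset\Omega_\pi$, because either
$x_i=x_j$ or $d(x_i,x_j)>4r_0$. For fixed $(J,J_0)$ the sets $\Omega_\pi$ are disjoint.
Hence
\begin{equation}\label{eq:overlap}
\sum_{\pi:\,|J|\le3\delta k}\nu_k(\Omega_\pi)\le\|\nu_k\|\sum_{j\le3\delta k}\binom kj2^j .
\end{equation}

\underline{Step 3}. Fix $\pi$, and let $\pr:M^k\to M^I\times M^J$ be the projection. Let
$m_\pi$ and $m'_\pi$ be the measures of Proposition \ref{prop:cen} for
\[
\tau_\theta(dv):=\prod_{i\in P}p_\theta(\{v_{\iota(i)}\})\;p_\theta^J(dv),
\]
and put $\nu_\pi:=\pr_*(\nu_k|_{\Omega_\pi})$. The measure $m_\pi$ is the projection of the
restriction of $m_k$ to $\{y:y_i=y_{\iota(i)}\text{ for }i\in P\}$. On this set $\pr$ is an
isometry. So, if $\xb^k$ has pattern $\pi$ and $r\le r_0$, then
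\[
m_k(D_r(\xb^k))\ge m_\pi(D_r(\pr\xb^k)),\qquad\nu_k(D_r(\xb^k))\le\nu_\pi(D_r(\pr\xb^k)).
\]
Moreover, for every Borel set $E$,
\[
\PP\{\theta\text{ is good, the pattern is }\pi,\ \pr\xb^k\in E\}\le m'_\pi(E).
\]
Apply Proposition \ref{prop:cen} to each pattern and sum with \eqref{eq:overlap}. For
$k\ge L/\delta$ we obtain
\begin{multline*}
\PP\{\theta\text{ is good and }\nu_k(D_r(\xb^k))>t\,m_k(D_r(\xb^k))\text{ for some }r\in\Rr\}\\
\le e^{-2\delta^2k}+C_\delta\,\frac{\|\nu_k\|}t\;A^{3k}N^{6\delta k}\sum_{j\le3\delta k}\binom kj2^j .
\end{multline*}
Choose $\delta$, depending only on $\eps$ and $M$, so small that
$A^{3k}N^{6\delta k}\sum_{j\le3\delta k}\binom kj2^j\le e^{\eps^2k/2}$ for all $k$. Take
$t=e^{-\eps^2k}$. By \eqref{eq:hoeff}, the right side is at most
$b_k:=e^{-2\delta^2k}+2C_\delta e^{-\eps^2k/2}$, which is summable and independent of $r_0$.

Let $k_0\ge L/\delta$ and let $r_0$ be small. By \eqref{eq:ratio}, with probability at least
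$1-\eta-\sum_{k\ge k_0}b_k$ we have $\Delta_{h,\eps}(r,k_0)\le e^{-\eps^2k_0}$ for all
$r\in\Rr$. In the second case this extends to all $r\le r_0$ by left-continuity. Since $\eta$
is arbitrary, Lemma \ref{lem:red} gives \eqref{eq:unif} in probability and almost surely,
respectively.\qed

\subsection{Proof of Theorem \ref{thm:main}(3): necessity}\label{sub:nec}

Put $a_r(x):=\lambda(D_r(x))$. The largest advantage per observation that a competitor can
have over $\lambda$ is
\[
\Gamma_r:=\sup_{q\in\Pp_\lambda}\int\log\frac{q(D_r(x))}{a_r(x)}\,d\lambda(x)\ge0 .
\]
For $r\le\rho$, the positive part of the integrand is integrable and $\Gamma_r$ is finite, by
\eqref{eq:cover}. In Step 1 we construct the counterexample when
$\limsup_{r\to0}\Gamma_r>0$. In Steps 2--4 we show that $\Gamma_r\to0$ forces $\lambda$ to be
flat in measure.

\underline{Step 1}. Suppose that there are $c>0$, $r_j\to0$ and $q_j\in\Pp_\lambda$ for which
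the integral exceeds $2c$. Choose $z\in M$ with $\lambda(\{z\})=0$. Define a $\lambda$-model
on $\Theta=\{0,1,2,\dots\}$ by
\[
\mu_\Theta(\{j\}):=2^{-j-1},\qquad p_0:=\lambda,\qquad
p_j:=e^{-c}q_j+(1-e^{-c})\delta_z\quad(j\ge1).
\]
The closed set $\{p:p(\{z\})\ge1-e^{-c}\}$ contains all $p_j$ with $j\ge1$, but not
$\lambda$. So $B:=\{0\}$ is a continuity set. Given $\theta=0$, the strong law of large
numbers shows that, for each $j\ge1$,
\[
\prod_{i\le k}\frac{p_j(D_{r_j}(x_i))}{a_{r_j}(x_i)}\to\infty\qquad\text{as }k\to\infty .
\]
Hence $Q_{r_j}(B|\xb^k)\to0$, whereas $\post(B|\xb^k)\to1$ by \eqref{eq:doob}. This is the
required counterexample.

\underline{Step 2}. From now on $\Gamma_r\to0$. We use the first order condition familiar
from maximum likelihood for mixtures \cite{Lindsay}. Let $q$ be a finite measure whose
non-atomic part is dominated by $\lambda$, and put $R(x):=q(D_r(x))/a_r(x)$. Testing
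$\Gamma_r$ with $(\lambda+tq)/(1+t\|q\|)$ gives
$\int\log(1+tR)\,d\lambda\le\Gamma_r+t\|q\|$. Since $\log(1+tR)\ge t\min(R,1)-t^2/2$,
optimization in $t>0$ yields
\begin{equation}\label{eq:first}
\int\min(R,1)\,d\lambda\le\|q\|+\sqrt{2\Gamma_r}.
\end{equation}

For an integer $L\ge1$, let $Y_{r,L}$ be the set of $x\in\supp\lambda$ for which some
$y\in D_{Lr}(x)$ satisfies
\[
\int_{D_r(y)}\frac{d\lambda(z)}{\max(a_r(z),a_r(x)/L)}>1+\frac1L .
\]
It is Borel by lower semicontinuity in $y$. We claim that
\begin{equation}\label{eq:Y}
\lambda(Y_{r,L})\to0\qquad\text{as }r\to0 .
\end{equation}
By Lemma \ref{lem:geo}(1), a maximal $r$-separated subset of $Y_{r,L}$ splits into at most
$C_L$ families which are $(2L+2)r$-separated. One of them, say $\{x_i\}$, has
$\sum_ia_r(x_i)\ge\lambda(Y_{r,L})/C_L$. Let $y_i$ be the corresponding points and put
$q:=L^{-1}\sum_ia_r(x_i)\delta_{y_i}$. The balls $D_r(y_i)$ are disjoint, so the left side of
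\eqref{eq:first} is at least $(1+1/L)\|q\|$. Thus
$\lambda(Y_{r,L})\le C_LL^2\sqrt{2\Gamma_r}$, which proves \eqref{eq:Y}.

\underline{Step 3}. Let $\psi(\xi):=\xi-1-\log\xi\ge0$ and
\[
e_r(x):=\frac1{a_r(x)}\int_{D_r(x)}\psi\Bigl(\frac{a_r(x)}{a_r(y)}\Bigr)\,d\lambda(y).
\]
We claim that $\int e_r\,d\lambda\to0$. The function $w_r(y):=\int_{D_r(y)}a_r^{-1}\,d\lambda$
is uniformly bounded by \eqref{eq:cover}, and $\int w_r\,d\lambda=1$. Taking
$q=\lambda|_{\{w_r>1\}}$ in \eqref{eq:first} gives
$\int(w_r-1)_+\,d\lambda\le\sqrt{2\Gamma_r}$. Hence $w_r\to1$ in $L^2(\lambda)$.

The probability measure $\Lambda:=a_r(x)^{-1}1_{\{d(x,y)<r\}}\,\lambda(dx)\lambda(dy)$ has
marginals $\lambda$ and $w_r\lambda$. The function $a_r(x)/a_r(y)$ has $\Lambda$-mean one.
Therefore
\[
\int e_r\,d\lambda=\int\log\frac{a_r(y)}{a_r(x)}\,d\Lambda .
\]
Fix $\eta>0$. Put $b(x):=\int e^{-\eta d(x,y)/r}\,d\lambda(y)$ and $\ell:=\log(b/a_r)$. Then
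$\ell\ge-\eta$. Summing \eqref{eq:cover} over annuli gives $\int e^\ell\,d\lambda\le C_\eta$
for small $r$. So $\ell$ is bounded in $L^2(\lambda)$ uniformly in small $r$. Since
$b(y)\le e^\eta b(x)$ when $d(x,y)<r$, we get
\[
\int e_r\,d\lambda\le\eta+\int(\ell(x)-\ell(y))\,d\Lambda
=\eta+\int\ell\,(1-w_r)\,d\lambda=\eta+o(1).
\]
This proves the claim. By \eqref{eq:cover} and Fubini's theorem, for fixed $s>0$ and $L\ge1$,
\begin{equation}\label{eq:E}
\mathcal E_{s,L}(x,r):=\frac1{a_r(x)}\int_{D_{Lr}(x)}e_{sr}\,d\lambda\ \to\ 0
\qquad\text{in }L^1(\lambda).
\end{equation}

\underline{Step 4}. Suppose that $\lambda$ is not flat in measure. Then there are $\eta>0$ and
$r_i\to0$ with $\lambda\{\alpha(\cdot,r_i)>\eta\}>2\eta$. By \eqref{eq:Y} and \eqref{eq:E} we
may pass to a subsequence along which, for almost every $x$, all rational $s>0$ and all
integers $L\ge1$,
\begin{equation}\label{eq:both}
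x\notin Y_{sr_i,L}\text{ for large }i,\qquad\mathcal E_{s,L}(x,r_i)\to0 .
\end{equation}
By \eqref{eq:cover}, the function
\[
G(x,r):=\sum_{j\ge1,\ 2^jr\le1}2^{-(n+1)j}\frac{a_{2^jr}(x)}{a_r(x)}
+\sum_{j\ge1}2^{-(n+1)j}\frac{a_r(x)}{a_{2^{-j}r}(x)}
\]
has $\int G(x,r)\,d\lambda(x)\le C$. So the sets
$\{\alpha(\cdot,r_i)>\eta,\ G(\cdot,r_i)\le C/\eta\}$ have measure greater than $\eta$. Hence
some $x$ satisfying \eqref{eq:both} belongs to infinitely many of them. Along a subsequence of
these indices, $\lambda_{x,r_i}$ converges vaguely to a measure $\nu$ on $T_xM\cong\R^n$. The
bound on $G$ shows that $\nu$ has polynomial growth and that $0\in\supp\nu$.

The rescaled Riemannian distances converge locally uniformly to the Euclidean one. Fix a
rational $s>0$. Let $b_i(z)$ be the $\lambda_{x,r_i}$-mass of the rescaled Riemannian ball of
radius $s$ around $z$. If $z_i\to z$, then
\begin{equation}\label{eq:semi}
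\nu(D_s(z))\le\liminf b_i(z_i)\le\limsup b_i(z_i)\le\nu(\overline D_s(z)).
\end{equation}
The first part of \eqref{eq:both} and Fatou's lemma for vaguely convergent measures give
\[
\int_{D_s(y)}\frac{d\nu(z)}{\max\bigl(\nu(\overline D_s(z)),\nu(\overline D_s(0))/L\bigr)}
\le1+\frac1L\qquad\text{for }|y|<Ls .
\]
Let $L\to\infty$, and then let $s$ increase strictly to any given radius. This proves
\eqref{eq:a}.

Next let $z,z'\in\supp\nu$ with $|z-z'|<s$, and suppose that
$\nu(D_s(z))>\nu(\overline D_s(z'))$. By \eqref{eq:semi} there are $c>0$ and small
neighbourhoods $U\ni z$, $U'\ni z'$ with the following property. For large $i$ and all
$(\zeta,\zeta')\in U\times U'$, the rescaled distance between $\zeta$ and $\zeta'$ is less than
$s$, and $(1+c)\,b_i(\zeta')\le b_i(\zeta)\le1/c$. The masses of $U$ and $U'$ stay bounded
below. So $\mathcal E_{s,L}(x,r_i)$ stays bounded below for a large fixed $L$, contrary to
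\eqref{eq:both}. Thus $\nu(D_s(z))\le\nu(\overline D_s(z'))$. Letting $s$ increase strictly to
a given radius and exchanging $z$ and $z'$, we obtain \eqref{eq:b}.

By Proposition \ref{prop:rig}, $\nu$ is a multiple of a flat measure. It does not charge the
unit sphere, so $\nu(D_1(0))=1$ and $\nu$ is flat. This contradicts $\alpha(x,r_i)>\eta$ and
finishes the proof of Theorem \ref{thm:main}.\qed

\section{Posterior consistency and examples}\label{sec:cons}

In this section we first restate the almost sure results with one exceptional set, and deduce
consistency. Then we apply Theorem \ref{thm:main} to the usual nonparametric priors and show
how uniformity fails for the Cantor measure.

\begin{corollary}\label{cor:weak}
Let $T_r=\overline Q_r$ in an arbitrary model, or let $T_r=Q_r$ in a $\lambda$-model with
$\lambda$ almost everywhere flat. Let $\mathfrak d$ metrize weak convergence on $\Pp(\Pp(M))$.
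Then almost surely
\[
\lim_{r\to0}\ \sup_{k\ge1}\ \mathfrak d\bigl(\pb_*T_r(\cdot|\xb^k),\,\pb_*\post(\cdot|\xb^k)\bigr)=0,
\]
and $\pb_*T_r(\cdot|\xb^k)\to\delta_{p_\theta}$ as $r\to0$ and $k\to\infty$ in any manner.
\end{corollary}

\begin{proof}
The space $\Pp(M)$ has a countable base, closed under finite intersections, of open sets with
$\pb_*\mu_\Theta$-null boundary. Convergence of probability measures on such a base implies
weak convergence. Apply Theorem \ref{thm:main} and \eqref{eq:doob} to all its members. For each
fixed $k$ the distance tends to zero. When $r\to0$ and $k\to\infty$, both measures tend to
$\delta_{p_\theta}$. These two facts give both assertions.
\end{proof}

\begin{example}\label{ex:dir}
Let $\lambda$ be a countable sum of measures, each absolutely continuous with respect to the
volume of a $C^1$ submanifold. The dimensions of the submanifolds may differ. By the theorem on
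Lebesgue points, at almost every point of a summand the blow-ups of $\lambda$ converge to the
flat measure of the tangent space. So $\lambda$ is almost everywhere flat.

In particular, if $\lambda$ is equivalent to the volume of $M$, then $\Pp_\lambda$ consists of
all distributions without singular continuous part. Thus \eqref{eq:unif} holds almost surely
for every prior on densities, for every prior on discrete measures, and for their mixtures.
This includes Dirichlet measures with an arbitrary parameter, since they are concentrated on
discrete measures \cite{Seth}.
\end{example}

\begin{example}\label{ex:cantor}
An Ahlfors regular measure of non-integer dimension is not flat in measure, because all limits
of its blow-ups are Ahlfors regular of the same dimension. For the Cantor measure $\lambda$ on
$\R$ the competitors of Subsection \ref{sub:nec} are explicit. Let $q_j$ put mass $2^{-j}$ at
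the midpoint of each interval of generation $j$, and let $r_j:=\frac35\,3^{-j}$.

For $x\in\supp\lambda$, the ball $D_{r_j}(x)$ meets only one interval of generation $j$. It
contains the midpoint of this interval and misses its farthest subinterval of generation
$j+3$. Hence $q_j(D_{r_j}(x))\ge\frac87\lambda(D_{r_j}(x))$. Every single observation favours
$q_j$ over the true distribution.
\end{example}

\begin{remark}
1) Formula \eqref{eq:unif} does not extend to all Borel sets $B$, even for the uniform
distribution $\lambda$ on $[0,1]$. For $r\le1/3$ we have
$\int_{D_r(r)}a_r^{-1}\,d\lambda=\log2+\frac12>1$. So $(1-t)\lambda+t\delta_r$ has a positive
advantage over $\lambda$ at radius $r$ when $t>0$ is small. Take $p_0=\lambda$, and let $p_j$ be
such measures for radii $r_j\to0$. As in Step 1 of Subsection \ref{sub:nec}, \eqref{eq:unif}
fails for $B=\{0\}$.

2) The equivalence in Theorem \ref{thm:main}(3) concerns convergence in probability. For almost
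sure convergence we have shown that almost everywhere flatness is sufficient and that flatness
in measure is necessary. We do not determine the exact condition between these two.
\end{remark}

\end{document}
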